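# Covariate balancing with measurement error in many small strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights remove linear confounding exactly, even in small samples. For mismeasured covariates, corrected balancing methods guarantee this only as the sample grows. We determine what the loss of finite-sample balance costs in a study with $J$ strata. Each stratum has $n_0$ controls and its own linear outcome model, with bounded slopes on $p$ covariates measured with known normal error.

Suppose that the covariates have bounded conditional densities and fourth moments, and that the slopes may depend on them. For fixed $n_0>p$, the minimax rate for the average treatment effect on the treated is $(\log J)^{-(n_0-p)/2}$. A stratum size of order $\log J$ is necessary and sufficient for the parametric rate. This threshold persists when the slopes are constants, and when the error law is unknown but has bounded variance and two replicates are available.

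For fixed covariates with bounded mean differences and signal-to-noise ratio at least $\lambda\ge1$ in every stratum, the rate at fixed $n_0$ and $\lambda$ is $\exp\{-(1+o(1))\sqrt{\lambda\log J}\}$. The lower bounds apply to all estimators. The upper bounds are attained by outcome-free weights, which may be negative.

## 1 Introduction

Weighting methods for observational studies aim to align the covariates of the treated and control groups. Entropy balancing (Hainmueller, 2012) and the weights implied by regression (Chattopadhyay and Zubizarreta, 2023) match covariate means exactly. Under a linear outcome model, the resulting estimator is unbiased whenever the weights exist. This matters most when the data fall into many small strata, such as schools or clinics, each with its own outcome model. Averaging over strata reduces noise, but it does not reduce bias. Ben-Michael et al. (2023) study balance within such subgroups.

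Measurement error breaks this argument. McCaffrey et al. (2013) corrected propensity score weights for error-prone covariates. Wen and Yan (2024) quantified the imbalance left by naive balancing and proposed corrected entropy balancing. Their weights balance precisely measured covariates exactly, but balance latent covariates only in the limit. They remark that finite-sample balance of the latter is impossible. This raises a quantitative question: **how large must a stratum be before it can be balanced on a covariate that is never observed?**

Several lines of work bear on the question. Without measurement error, our model is a correlated random coefficient model (Chamberlain, 1992; Graham and Powell, 2012). Griliches and Hausman (1986) treat measurement error in panels with a common slope. With stratum-specific parameters, bias corrections of fixed order leave a bias that is a power of $1/n_0$ (Hahn and Newey, 2004; Dhaene and Weidner, 2023; Bonhomme et al., 2024). Their guarantees of a parametric rate therefore need $n_0$ to grow as a power of $J$. Doss and Sethuraman (1989) showed that removing bias inflates variance when no unbiased estimator exists. Andrews and Armstrong (2017) obtained unbiased instrumental variable estimators under a sign restriction, at the price of infinite variance. We are not aware of minimax rates for the present problem.

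This article makes two contributions. First, we prove lower bounds for all estimators, including those that use the outcomes to learn the latent covariates. Logarithmic rates are familiar from nonparametric deconvolution (Carroll and Hall, 1988; Fan, 1991). Here they arise in a linear model, with an exponent that counts degrees of freedom. Second, we construct weights that match these bounds. The table gives the resulting rates for the classes defined in Section 2.

| Covariates | Controls per stratum | No error | Known normal error |
|---|---|---|---|
| Continuous | fixed $n_0>p$ | $J^{-1/2}$ if $n_0\ge p+3$ | $(\log J)^{-(n_0-p)/2}$ |
| Fixed, signal-to-noise at least $\lambda\geq 1$ | fixed $n_0>p$ | $J^{-1/2}$ | $\exp\{-(1+o(1))\sqrt{\lambda\log J}\}$ |
| Continuous | $n_0\ge C\log J$ | parametric | parametric |

Section 2 sets up the model. Section 3 gives the lower bounds, and Section 4 constructs the weights. Section 5 concludes. All proofs are in the Supplementary Material at the end.

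## 2 Notation and Preliminaries

There are $J\ge2$ independent strata, each with $n_1\ge1$ treated subjects and $n_0>p$ controls. Subject $i$ in stratum $j$ has covariates $X_i\in\mathbb R^p$ and potential outcomes

$$
Y_i(0)=\alpha_j+\beta_j^\top X_i+e_i,\qquad Y_i(1)=Y_i(0)+\tau_i,\qquad |\beta_j|\le1 .
$$

The $e_i$ are independent, have mean zero and variance at most one, and are independent of the covariates, coefficients and effects. The intercepts $\alpha_j$ and the effects $\tau_i$ are unrestricted. The estimand $\tau$ is the average of $\tau_i$ over all treated subjects, that is, the sample average treatment effect on the treated (ATT).

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The dimension $p$ is fixed. Put

$$
k=n_0-p,\qquad v_J=\{J^{-1}(n_0^{-1}+n_1^{-1})\}^{1/2}.
$$

We call $v_J$ the parametric rate. The index $j$ is dropped when we work within one stratum.

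### 2.1 Measurement error

The covariates are latent. In the *normal error model* we observe $X_i^*=X_i+\epsilon_i$, where the errors are independent of each other and of everything else. Their covariance is known, and we choose units so that $\epsilon_i\sim N(0,I_p)$. Section 4.3 considers an unknown error law.

Let $X$ be the $n_0\times p$ matrix of control covariates. Let $H$ be an $n_0\times(n_0-1)$ matrix whose columns form an orthonormal basis of the vectors summing to zero. Define

$$
R=H^\top X,\qquad S=R^\top R,\qquad s=\lambda_{\min}(S)^{1/2},\qquad \delta=\bar X^{trt}-\bar X^{ctl}.
$$

Thus $S$ is the centered sum-of-squares matrix of the controls, and $s^2$ is the signal-to-noise ratio of the stratum in its weakest direction. The observed versions of $R$ and $\delta$ are $R^*$ and $\delta^*$.

### 2.2 Imbalance measure

Consider control weights $w$ that sum to one in each stratum and depend only on the covariate measurements of that stratum. The latent imbalance and the ATT estimator are

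$$
\Delta=\bar X^{trt}-X^\top w,\qquad 
\hat\tau=\frac1J\sum_{j=1}^J\big(\bar Y_j^{trt}-w_j^\top Y_j^{ctl}\big).
$$

The error $\hat\tau-\tau$ is the average of the independent terms $\beta_j^\top\Delta_j+\bar e_j^{trt}-w_j^\top e_j^{ctl}$. Writing $\mathcal O$ for the true covariates and coefficients, we obtain

$$
\{E(\hat\tau-\tau)^2\}^{1/2}\le \max_jE\big|E(\Delta_j\mid\mathcal O)\big|
+\max_j\left\{\frac{E|\Delta_j|^2+E|w_j|^2+n_1^{-1}}{J}\right\}^{1/2}. \tag{1}
$$

### 2.3 Model classes

The class $\mathcal P$ describes continuous covariates. In each stratum the two groups are independent random samples, whose laws may vary across strata. For a fixed constant $A$, we require:

1. $E|X_i-\mu_j|^4\le A$ in both groups, where $\mu_j$ is the population mean of the controls.
2. In the control group, each coordinate of $X_i$ has a conditional density bounded by $A$, given the other coordinates.

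In $\mathcal P$, the coefficients $(\alpha_j,\beta_j)$ may be random and may depend on the covariates of their stratum, as in fixed-effects analysis. In the subclass $\mathcal P_0$ they are constants.

Fix $\rho>0$, and let $u=(1,0,\dots,0)^\top$. The *reference design* has controls $N(0,\rho I_p)$ and treated subjects $N(u,\rho I_p)$. We take $A\ge 2p$ large enough to include this design, and also its variants in which the first control variance lies in $[\rho/2,\rho]$. Positive constants $c,c_0,C$ depend only on $(p,\rho,A)$ and may change from line to line.

The class $\mathcal S_\lambda$ describes well-conditioned strata. Its covariates and coefficients are nonrandom, with $s_j^2\ge\lambda$ and $|\delta_j|\le1$ for every $j$.

For any class $\mathcal C$, let

$$
\mathcal R(\mathcal C)=\inf_{\tilde\tau}\sup_{\mathcal C}\{E(\tilde\tau-\tau)^2\}^{1/2},
$$

where $\tilde\tau$ ranges over all functions of the observed data.

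### 2.4 Balancing without measurement error

The following lemma bounds how often a stratum is nearly singular.

**Lemma 1.** *In $\mathcal P$, for all $t>0$,*
$$
E\{(1+|\delta|^2)1(s\le t)\}\le (Ct/\sqrt k)^k .
$$

If $X$ were observed, the weights $w=n_0^{-1}\mathbf 1+HRS^{-1}\delta$ would give $\Delta=0$ and $|w|^2\le n_0^{-1}+|\delta|^2/s^2$. By (1), they attain the rate $J^{-1/2}$ in $\mathcal S_\lambda$. By Lemma 1, they also attain it in $\mathcal P$ for fixed $k\ge3$. Small strata are therefore no obstacle when the covariates are exact.

## 3 Impact of Measurement Error in Small Strata

Throughout this section we assume the normal error model. The bounds use normal outcome noise of variance one, and they hold even if this is known.

### 3.1 Continuous covariates

**Theorem 1.** *There are $c_0,c>0$ for which the following statements hold.*

*(1) If $1\le k\le c_0\log J$, then*
$$
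\mathcal R(\mathcal P)\ge\left(\frac{ck}{\log J}\right)^{k/2}.
$$
*This holds even if the covariates are known to follow the reference design.*

*(2) If $1\le k\le c_0\log J$, then $\mathcal R(\mathcal P_0)\ge J^{-1/2+c}$.*

*(3) For all sample sizes, $\mathcal R(\mathcal P_0)\ge v_J$.*

Part (1) has a geometric reading. The slope cannot be learned in a stratum where $R$ is singular, and the singular matrices form a set of codimension $k$. With $J$ strata, normal errors can be undone only down to a resolution of order $(\log J)^{-1/2}$. For fixed $k$, a fraction of order $(\log J)^{-k/2}$ of the strata lie that close to the singular set.

Part (1) uses slopes that depend on the realized covariates. Part (2) shows that the parametric rate is lost without that dependence. It is enough that the slopes and the covariate variances differ across strata. Neither bound involves $n_1$, because treated outcomes say nothing about the slopes when effects are unrestricted.

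### 3.2 Well-conditioned strata

One might hope to restore a polynomial rate by excluding nearly singular strata. The next theorem shows that this fails.

**Theorem 2.** *Let $J\to\infty$ with $\lambda\ge1$ and $n_0+\lambda=o(\log J)$. Then*
$$
\mathcal R(\mathcal S_\lambda)\ge\exp\{-(1+o(1))\sqrt{\lambda\log J}\}.
$$

The reason is that a signed mixture of well-conditioned strata can imitate a singular stratum almost perfectly once normal noise is added.

## 4 Balancing Within Strata with Measurement Error Correction

Section 4.1 gives weights whose expected latent imbalance has an exact formula. Section 4.2 tunes them for small strata. Section 4.3 treats larger strata without assuming a form for the error law, and Section 4.4 collects the rates.

### 4.1 Restoring balance in expectation

Assume the normal error model. Let $\nu$ be a probability measure on $[-\Omega,\Omega]$, and put $\psi(x)=\int\cos(\omega x)\,\nu(d\omega)$. For a complex $(n_0-1)\times p$ matrix $Z$, define

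$$
\Phi_\omega(Z)=\sum_{l\ge0}\frac{(-1)^l\omega^{2l+2}}{(2l+2)!}\,Z(Z^\top Z)^l,
$$

where the transpose is taken without conjugation. Let $\Xi$ have independent standard normal entries. Our weights are

$$
w=n_0^{-1}\mathbf 1+H\,G(R^*)\,\delta^*,\qquad G(y)=\int E\,\Phi_\omega(y+i\Xi)\,\nu(d\omega). \tag{2}
$$

They sum to one, and they are real because $\Xi$ is symmetric. Adding imaginary noise to cancel normal error is a device of Stefanski (1989) and Stefanski and Cook (1995). The function $\Phi_\omega$ is chosen so that its growth depends only on the imaginary part of its argument.

**Lemma 2.** *For every value of the true covariates, the weights (2) satisfy*
$$
E(\Delta\mid\mathcal O)=\psi(S^{1/2})\,\delta . \tag{3}
$$
*Moreover, in $\mathcal P$ and in $\mathcal S_\lambda$,*
$$
\{E|\Delta|^2+E|w|^2+1\}^{1/2}\le\exp\{\Omega^2/2+C(1+\Omega)\sqrt{n_0}\}. \tag{4}
$$

The weights thus multiply the unadjusted imbalance by a filter $\psi$ of our choice. A larger bandwidth $\Omega$ allows a filter that falls more quickly from $\psi(0)=1$. By (1) and (4), we can afford $\Omega^2$ of order $\log J$.

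### 4.2 Two choices of filter

Write $\operatorname{sinc}x=\sin x/x$. For continuous covariates we take

$$
\psi(x)=\operatorname{sinc}^{k+1}\{\Omega x/(k+1)\}. \tag{5}
$$

Here $\nu$ is the law of a sum of $k+1$ independent uniform variables on $[-\Omega/(k+1),\Omega/(k+1)]$.

For well-conditioned strata we take the transform of the Kaiser window from filter design (Kaiser, 1974):

$$
\psi(x)=\frac{\Omega\sqrt\lambda}{\sinh(\Omega\sqrt\lambda)}\operatorname{sinc}\big(\Omega\sqrt{x^2-\lambda}\big). \tag{6}
$$

Here $\nu$ is the law of $\Omega U_2$, where $U$ has density proportional to $\exp(\Omega\sqrt\lambda\,U_1)$ on the unit sphere of $\mathbb R^3$. This follows from the identity $E e^{a^\top U}=\sinh\sqrt{a^\top a}/\sqrt{a^\top a}$, valid for uniform $U$ and complex $a$.

**Theorem 3.** *Assume the normal error model.*

*(1) Use (2) and (5) with $\Omega^2=\frac14\log J$. There are $c_0,C>0$ such that, if $1\le k\le c_0\log J$,*
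$$
\sup_{\mathcal P}\{E(\hat\tau-\tau)^2\}^{1/2}\le\left(\frac{Ck}{\log J}\right)^{k/2}.
$$

*(2) Use (2) and (6) with $\Omega^2=(1-a)\log J$, for fixed $a\in(0,1)$. Under the conditions of Theorem 2,*
$$
\sup_{\mathcal S_\lambda}\{E(\hat\tau-\tau)^2\}^{1/2}\le\exp\{-(1+o(1))\sqrt{(1-a)\lambda\log J}\}.
$$

The weights in part (1) use no knowledge of the covariate distributions or of $A$.

### 4.3 Replicated measurements with an unknown error law

In the *replicate model*, each subject has two measurements $X_i+\epsilon_i^{(1)}$ and $X_i+\epsilon_i^{(2)}$. All errors are independent of each other and of everything else, with mean zero and $E|\epsilon|^2\le A$. Their laws are unknown and may differ between subjects.

Suppose $n_0\ge3$. Form $L=\lfloor n_0/3\rfloor$ disjoint pairs of controls, and call the remaining controls the base set $B$. For pair $l$, let $x_l$ be the difference of the two true covariate vectors, divided by $\sqrt2$. Let $y_l$ and $z_l$ be the same contrast of the first and second measurements. Let $\delta_B^*$ be the treated mean minus the base mean of the first measurements.

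With indices taken modulo $L$ and a step size $\gamma>0$, put

$$
M_l=I-\gamma z_ly_l^\top,\qquad \Pi_{l,h}=M_{l-1}M_{l-2}\cdots M_{l-h},\qquad \Pi_{l,0}=I,
$$

$$
g_l=\frac\gamma L\,y_l^\top\sum_{h=0}^{L-1}\Pi_{l,h}\,\delta_B^* . \tag{7}
$$

Each base control receives weight $1/|B|$. The two members of pair $l$ receive $g_l/\sqrt2$ and $-g_l/\sqrt2$.

In effect, each pair removes a fraction of the imbalance left by its predecessors, and we average over the starting point. The products estimate a Neumann series for the inverse covariance matrix, an idea also found in Robins et al. (2008) and Kong and Valiant (2018).

**Theorem 4.** *In the replicate model, there is $\gamma>0$, depending only on $(p,A)$, such that the weights (7) satisfy*
$$
\sup_{\mathcal P}\{E(\hat\tau-\tau)^2\}^{1/2}\le C(v_J+e^{-cn_0})
$$
*for all $n_0\ge3$. Outcome-free weights attain the same bound in the normal error model with one measurement.*

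### 4.4 Minimax rates

**Corollary 1.** *Assume the normal error model.*

*(1) For fixed $n_0>p$, $\mathcal R(\mathcal P)\asymp(\log J)^{-(n_0-p)/2}$ as $J\to\infty$. More generally, for $1\le k\le c_0\log J$,*
$$
\log\mathcal R(\mathcal P)=-\frac k2\left\{\log\frac{\log J}{k}+O(1)\right\}.
$$

*(2) If $\lambda\ge1$ and $n_0+\lambda=o(\log J)$, then $\log\mathcal R(\mathcal S_\lambda)\sim-\sqrt{\lambda\log J}$.*

*(3) For both $\mathcal P$ and $\mathcal P_0$, the minimax risk is at least $J^{-1/2+c}$ if $n_0\le c_0\log J$, and is of order $v_J$ if $n_0\ge C\log J$. This statement also holds in the replicate model, with the supremum taken over error laws as well.*

By part (1), each additional control per stratum improves the rate by a factor $\sqrt{\log J}$. Each additional mismeasured covariate costs the same factor. By part (3), knowing that the errors are normal does not change the order of the required stratum size.

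## 5 Conclusion

Wen and Yan (2024) showed how to balance latent covariates in large samples. We have determined how large the sample must be when balance is required in each of many strata. Under the assumptions above, logarithmic size is necessary and sufficient for the parametric rate. With strata of fixed size, the optimal rates in $\mathcal P$ and $\mathcal S_\lambda$ are slower than every power of $J$.

The results have limits. They rely on linear outcome models within strata, and we do not claim double robustness. The weights can be negative, and those of Section 4.2 can be very large. They establish what is attainable, and we have not studied their numerical performance. The best constant in the threshold for $n_0/\log J$ remains open, as does the exact rate in $\mathcal P_0$ below that threshold.

## Supplementary Material

### S1. Proof of Lemma 1

We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a random vector has independent coordinates with densities at most $A$, then its orthogonal projection on any $k$-dimensional subspace has density at most $(C_1A)^k$, where $C_1$ is absolute.

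Let $d_l$ be the distance from column $X_{\cdot l}$ to the span of $\mathbf 1$ and the other columns. Every unit vector in $\mathbb R^p$ has a coordinate of size at least $p^{-1/2}$. Hence $s\ge p^{-1/2}\min_ld_l$.

Fix $l$ and a control $i$. Condition on the other columns, on row $i$, and on the treated covariates. Choose an $n_0\times k$ matrix $V$ with orthonormal columns orthogonal to the above span. Then $d_l\ge|V^\top X_{\cdot l}|$.

Since $V^\top\mathbf 1=0$, row $i$ of $V$ has squared norm at most $1-1/n_0$. Deleting that row therefore leaves a matrix with Gram determinant at least $1/n_0$. The remaining entries of $X_{\cdot l}$ are conditionally independent with densities at most $A$. So $V^\top X_{\cdot l}$ has conditional density at most $\sqrt{n_0}(C_1A)^k$.

A ball of radius $t$ in $\mathbb R^k$ has volume at most $(Ct/\sqrt k)^k$. A union bound over $l$, together with $p\sqrt{k+p}\le C^k$, gives

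$$
P(s\le t\mid X_i,\ \text{treated covariates})\le(Ct/\sqrt k)^k .
$$

The lemma now follows from $|\delta|^2\le2|\bar X^{trt}-\mu|^2+2n_0^{-1}\sum_i|X_i-\mu|^2$. ∎

### S2. A testing lemma

Our lower bounds compare two mixtures, in the tradition of Lepski et al. (1999) and Cai and Low (2011).

Let $F$ be a probability measure on $\mathbb R^l$, and let $Q$ be a signed measure with $|Q|\le F$ and total mass $\eta>0$. Let $0<b\le1$, and let $\varphi$ be the density of $N(0,(1+b^2)^{-1}I_l)$. Define

$$
\chi=\int\frac{(Q*\varphi-\eta\varphi)^2}{F*\varphi}.
$$

Under hypothesis $\pm$, draw $x\sim F$ and a sign $\sigma\in\{-1,1\}$ with $E(\sigma\mid x)=\pm(dQ/dF)(x)$. Note that $E\sigma=\pm\eta$.

**Lemma 3.** *Suppose that the strata are independent and identically distributed under each hypothesis, and that:*

*(a) the data of a stratum can be generated from $(x+N,\ \sigma bx+e)$, with $N$ and $e$ independent standard normal vectors, by a randomization that does not depend on the hypothesis;*

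*(b) the average effect among the treated in a stratum has mean $\mp\zeta$, where $\zeta>0$, and variance at most $C'$.*

*If $\chi\le1/(32J)$ and $\zeta^2\ge32C'/J$, then every estimator has root mean squared error at least $\zeta/4$ under one of the hypotheses.*

*Proof.* Let $P_{x,\beta}$ be the density of $(x+N,\beta x+e)$. The density $P_{0,\beta}=P_0$ does not depend on $\beta$. Put

$$
q_\beta=\int P_{x,\beta}\,dF(x),\qquad D_\beta=\int P_{x,\beta}\,dQ(x)-\eta P_0 .
$$

The densities $p_\pm$ of the pair in (a) satisfy $p_++p_-=q_b+q_{-b}$ and $p_+-p_-=D_b-D_{-b}$. By the Cauchy–Schwarz inequality,

$$
\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(D_b-D_{-b})^2}{q_b+q_{-b}}\le\int\frac{D_b^2}{q_b}+\int\frac{D_{-b}^2}{q_{-b}}=2\chi .
$$

For the last equality, write the pair as $(y,z)$ and fix $\beta=\pm b$. The statistic $(y+\beta z)/(1+b^2)$ has density $\varphi(\cdot-x)$. The statistic $z-\beta y$ is independent of it and has a law free of $x$.

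The laws of all $J$ strata are therefore within total variation distance $\sqrt{2J\chi}\le1/4$. By Chebyshev's inequality, $\tau$ is within $\zeta/2$ of its mean with probability at least $7/8$.

Now use the sign of $\tilde\tau$ as a test. Its two error probabilities sum to at least $3/4$. Hence $P(|\tilde\tau-\tau|\ge\zeta/2)\ge1/4$ under one hypothesis. ∎

If a hypothesis is a mixture of members of a class, its mean squared error is at most the supremum over that class. The lemma therefore also applies when coefficients or designs are drawn from a prior.

### S3. Proof of Theorem 1

Let $h_a$ be the orthonormal Hermite polynomials for $N(0,I_l)$, and put $K_i(y,z)=\sum_{|a|=i}h_a(y)h_a(z)$, where $|a|$ is the total degree. Mehler's formula says that, for $0<t<1$, the sum $\sum_it^iK_i(y,z)$ is the density of $N(ty,(1-t^2)I_l)$ relative to $N(0,I_l)$, evaluated at $z$. In particular,

$$
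\sum_it^iK_i(z,z)=(1-t^2)^{-l/2}e^{t|z|^2/(1+t)}. \tag{8}
$$

The functions $K_i(0,\cdot)$ are orthogonal, have squared norm $K_i(0,0)$, and vanish for odd $i$.

**Part (1), the hypotheses.** Under the reference design, $R$ has independent $N(0,\rho)$ entries and is independent of $\delta$, which has mean $u$. Write its first column as

$$
R_1=R_{-1}a+Vx,
$$

where $R_{-1}$ contains the other columns and $V$ is an orthonormal basis of their orthogonal complement. Then $x\sim F=N(0,\rho I_k)$, independently of $(R_{-1},a)$.

Given $R_{-1}$, the vector $a$ is normal with mean zero and covariance $\rho(R_{-1}^\top R_{-1})^{-1}$. This covariance decreases as rows are added. Hence there is $a_0$, depending only on $p$, such that $P(|a|\le a_0)\ge1/2$. Put $b=(1+a_0^2)^{-1/2}$. If $p=1$, the vector $a$ is absent and we take $b=1$. Set

$$
\beta=\sigma b\,1(|a|\le a_0)\,(1,-a^\top)^\top,\qquad \alpha=-\beta^\top\bar X^{ctl},\qquad \tau_i=-\alpha-\beta^\top X_i .
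$$

The treated outcomes are then pure noise. The control outcomes equal $\sigma b\,1(|a|\le a_0)HVx$ plus noise. The covariate measurements involve $x$ only through $V^\top R_1^*=x+N$. Thus condition (a) holds.

The stratum effect is $-\beta^\top\delta$. So condition (b) holds with $\zeta\ge b\eta/2$ and $C'=1+2p\rho$.

**Part (1), the signed measure.** Let $q(z)=\sum_{i\le L}K_i(0,z)$. Apply the Cauchy–Schwarz inequality and (8) with $t^2=L/(L+k)$. This gives

$$
|q(z)|\le t^{-L}(1-t^2)^{-k/2}e^{|z|^2/4}\le\{e(1+L/k)\}^{k/2}e^{|z|^2/4}.
$$

Let $F_0=N(0,\rho I_k/2)$, and define

$$
\eta=\{2e(1+L/k)\}^{-k/2},\qquad Q(dx)=\eta\,q\big(x\sqrt{2/\rho}\big)F_0(dx).
$$

Then $Q$ has total mass $\eta$. Since $e^{|x|^2/(2\rho)}F_0(dx)=2^{k/2}F(dx)$, we also have $|Q|\le F$.

Put $r^2=\rho/\{\rho+2/(1+b^2)\}<1$, and let $z$ be the standardized coordinate of $F_0*\varphi$. Conditional expectation between normal vectors with correlation $r$ multiplies a Hermite polynomial of degree $i$ by $r^i$. Together with Mehler's formula, this gives

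$$
\frac{Q*\varphi}{F_0*\varphi}=\eta\sum_{i\le L}r^iK_i(0,z),\qquad \frac{\varphi}{F_0*\varphi}=\sum_{i\geq 0}r^iK_i(0,z).
$$

Using $F_0\le2^{k/2}F$ and (8), we obtain

$$
\chi\le2^{k/2}\eta^2\sum_{i>L}r^{2i}K_i(0,0)\le r^L(1-r^2)^{-k/2}.
$$

For $k\le\log J$, the choice $L=\lceil C\log J\rceil$ with $C$ large gives $\chi\le1/(32J)$ and $\zeta/4\ge(ck/\log J)^{k/2}$. If $c_0$ is small and $1\le k\le c_0\log J$, then $J$ is large and the last quantity exceeds $J^{-1/4}$. Lemma 3 proves part (1).

**Part (2).** Modify the reference design by giving the first control coordinate a stratum-specific variance $\rho'\in[\rho/2,\rho]$. Let $x\in\mathbb R^{n_0}$ collect these coordinates. Take $b=1$, $\alpha=0$, $\beta=\sigma u$ and $\tau_i=-\beta^\top X_i$. We will draw $(\rho',\sigma)$ before the covariates, so that each hypothesis is a mixture of members of $\mathcal P_0$. Conditions (a) and (b) hold with $\zeta=\eta$.

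Let $f_t$ be the density of $N(0,(1-t)(\rho+\frac12)I_{n_0})$. This is the convolution of $\varphi$ with $N(0,\rho'I_{n_0})$ when $\rho'=\rho-t(\rho+\frac12)$. With $t_*=\rho/(\rho+\frac12)$, we have $f_{t_*}=\varphi$.

By Mehler's formula, $f_t/f_0=\sum_it^iK_{2i}(0,\cdot)$ in standardized coordinates. This extends to an analytic map from $\{|t|<1\}$ into $L^2(f_0)$, with norm $(1-|t|^2)^{-n_0/4}$.

Put

$$
\ell=\min\{t_*/2,(1-t_*)/4\},\qquad \bar t=(1+t_*)/2,\qquad \theta=t_*/(\bar t-\ell)<1 .
$$

Let $a_0,\dots,a_L$ be the Lagrange coefficients for extrapolating to $t_*$ from the nodes $t_i=i\ell/L$. They sum to one, and

$$
\sum_i|a_i|\le\sum_i\frac{(t_*L/\ell)^L}{i!\,(L-i)!}\le(2et_*/\ell)^L .
$$

Hermite's remainder formula on the circle $|t|=\bar t$ gives

$$
\Big\|\sum_ia_if_{t_i}/f_0-\varphi/f_0\Big\|_{L^2(f_0)}\le C^{n_0}\theta^L .
$$

Take $L=\lfloor c\log J\rfloor$, with $c$ so small that $(2et_*/\ell)^L$ and $\theta^{-L}$ are both at most $J^{1/8}$. Put $\eta=J^{-1/2}\theta^{-L/2}$.

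Let $Q'$ place mass $\eta a_i$ at the variance corresponding to $t_i$. These variances lie in $[\rho/2,\rho]$, and $Q'$ has total variation at most $1/2$ for large $J$. Let $F'$ be $|Q'|$ with the remaining probability placed at $\rho$. Draw $\rho'\sim F'$, and draw $\sigma$ with conditional mean $\pm dQ'/dF'$.

This is the scheme of Section S2, with $F$ and $Q$ the corresponding mixtures of normal laws. Since $F*\varphi\ge f_0/2$,

$$
\chi\le2\eta^2C^{2n_0}\theta^{2L}=2C^{2n_0}\theta^L/J .
$$

This is at most $1/(32J)$ when $1\le k\le c_0\log J$ and $c_0$ is small. Also, $\eta\sqrt J=\theta^{-L/2}$ grows as a positive power of $J$. Lemma 3 proves part (2).

**Part (3).** Take $\beta_j=0$, a common intercept and a common effect. The problem is then to estimate the difference of two normal means from samples of sizes $Jn_0$ and $Jn_1$. Its minimax risk is $v_J$. ∎

### S4. Proof of Theorem 2

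Fix $b\in(0,1]$, and put $d=\sqrt\lambda$. Let the controls have mean zero and let $R$ have columns $xu_1,du_2,\dots,du_p$, where the $u_l$ are fixed orthonormal vectors and $|x|\ge d$. Let every treated subject have covariate $u$. Take $\alpha=0$, $\beta=\sigma bu$ and $\tau_i=-\sigma b$.

These configurations belong to $\mathcal S_\lambda$. Conditions (a) and (b) of Lemma 3 hold with $l=1$ and $\zeta=b\eta$. It remains to construct $F$ and $Q$ on $\{|x|\ge d\}$.

Let $\Omega^2=(1+2b^2)\log J$. The entire function $g(z)=\cos(\Omega\sqrt{z^2-d^2})$ has simple zeros at $\pm x_n$, where

$$
x_n=(d^2+t_n^2)^{1/2},\qquad t_n=(n+\tfrac12)\pi/\Omega,\qquad n\ge0 .
$$

For $|\omega|\le\Omega-2$, integrate $e^{i\omega z}\operatorname{sinc}^2(z)/\{zg(z)\}$ over the circles $|z|=N\pi/\Omega$, and let the integer $N$ tend to infinity. On these circles, $|g(z)|\ge ce^{\Omega|\operatorname{Im}z|}$ for large $N$, while the numerator is at most $e^{\Omega|\operatorname{Im}z|}/|z|^2$. The integrals therefore tend to zero, and the residue theorem gives

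$$
\frac1{\cosh(\Omega d)}=\sum_{n\ge0}c_n(e^{i\omega x_n}+e^{-i\omega x_n}),\qquad 
c_n=\frac{(-1)^nt_n\operatorname{sinc}^2(x_n)}{\Omega x_n^2}. \tag{9}
$$

Since $d\ge1$, we have $(1+x_n)|c_n|\le2/\{\Omega(1+t_n^2)\}$. Hence $\sum_n(1+x_n)|c_n|\le2$ when $\Omega\ge2$.

Let $Q$ place mass $c_n/8$ at each of $\pm x_n$. Then $\int(1+|x|)\,d|Q|\le1/2$. By (9), its Fourier transform equals $\eta=1/\{8\cosh(\Omega d)\}$ throughout $[-\Omega+2,\Omega-2]$.

Let $F$ be $|Q|$ with the remaining probability distributed according to the density $d/(2x^2)$ on $\{|x|\ge d\}$. Every real $y$ has a unit interval of this set within distance $d+1$ of it. Therefore

$$
F*\varphi(y)\ge c\,e^{-Cd^2}/(1+y^2).
$$

The Fourier transform of $Q$ and its derivative are bounded. Plancherel's identity now gives

$$
\chi\le Ce^{Cd^2}\int_{|\omega|>\Omega-2}(1+\omega^2)e^{-\omega^2/(1+b^2)}\,d\omega
\le J^{-(1+2b^2)/(1+b^2)+o(1)}=o(J^{-1}).
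$$

Moreover, $\zeta=\exp\{-(1+o(1))\Omega d\}=J^{-o(1)}$. Lemma 3 yields

$$
\liminf\frac{\log\mathcal R(\mathcal S_\lambda)}{\sqrt{\lambda\log J}}\ge-\sqrt{1+2b^2}.
$$

Letting $b\downarrow0$ completes the proof. ∎

### S5. Proof of Lemma 2

Define the complex symmetric matrix

$$
D(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
$$

By comparing power series, $\Phi_\omega(Z)$ is the upper right block of $\int_0^\omega\sin\{tD(Z)\}\,dt$. Likewise, $I-Z^\top\Phi_\omega(Z)$ is the lower right block of $\cos\{\omega D(Z)\}$.

For real $y$ and $\Xi$, the Hermitian part of $itD(y+i\Xi)$ is $-tD(\Xi)$. Hence $\|e^{itD(y+i\Xi)}\|\le e^{|t|\|\Xi\|}$. For $Z=y+i\Xi$ and $|\omega|\le\Omega$, it follows that

$$
\|\Phi_\omega(Z)\|\le\Omega e^{\Omega\|\Xi\|},\qquad \|Z^\top\Phi_\omega(Z)\|\le2e^{\Omega\|\Xi\|}. \tag{10}
$$

Write $R^*=R+N$, where $N$ has independent standard normal entries. The law of $N+i\Xi$ is invariant under multiplication by complex numbers of modulus one. The mean value property of entire functions gives

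$$
E\,\Phi_\omega(R+N+i\Xi)=\Phi_\omega(R),
$$

with integrability supplied by (10). Since $R^\top\Phi_\omega(R)=I-\cos(\omega S^{1/2})$, we obtain $R^\top EG(R^*)=I-\psi(S^{1/2})$.

Given $\mathcal O$, the vector $\delta^*$ has mean $\delta$ and is independent of $R^*$. Identity (3) follows from $\Delta=\delta-R^\top G(R^*)\delta^*$.

For (4), write $R=Z-N-i\Xi$. By (10),

$$
\|R^\top\Phi_\omega(Z)\|\le(2+\Omega\|N\|+\Omega\|\Xi\|)e^{\Omega\|\Xi\|}.
$$

Gaussian concentration gives $Ee^{t\|\Xi\|}\le\exp(t^2/2+t\sqrt{n_0p})$ for $t\ge0$. Using $\|\Xi\|\le e^{\|\Xi\|}$, we conclude that

$$
\|G(R^*)\|+\|R^\top G(R^*)\|\le(1+\|N\|)\exp\{\Omega^2/2+C(1+\Omega)\sqrt{n_0}\}.
$$

Finally, $N$ is independent of $\delta^*$, $E\|N\|^2\le n_0p$, and $E|\delta|^2+E|\delta^*|^2\le C$. This proves (4). ∎

### S6. Proof of Theorem 3

**Part (1).** Put $t_0=(k+1)/\Omega$. The filter (5) satisfies $\|\psi(S^{1/2})\|\le\min\{1,(t_0/s)^{k+1}\}$. By (3) and Lemma 1,

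$$
E|E(\Delta\mid\mathcal O)|\le\int_{t_0}^\infty\frac{(k+1)t_0^{k+1}}{t^{k+2}}\,E\{|\delta|1(s\le t)\}\,dt
\le(k+1)\left(\frac{Ct_0}{\sqrt k}\right)^k .
$$

This is at most $(Ck/\log J)^{k/2}$.

By (4), the second term of (1) is at most $J^{-3/8}\exp\{C(1+\Omega)\sqrt{n_0}\}$. For small $c_0$, this is at most $J^{-1/4}$. Finally, $J^{-1/4}\le(k/\log J)^{k/2}$, because $x\log(1/x)\le1/e$.

**Part (2).** For $|x|\ge\sqrt\lambda$, the filter (6) is bounded in absolute value by $\Omega\sqrt\lambda/\sinh(\Omega\sqrt\lambda)$. The first term of (1) is therefore at most $\exp\{-(1+o(1))\Omega\sqrt\lambda\}$.

Since $n_0=o(\log J)$, the second term is at most $J^{-a/2+o(1)}$. It is negligible because $\Omega\sqrt\lambda=o(\log J)$. ∎

### S7. Proof of Theorem 4

A real random variable with density at most $A$ has variance at least $1/(12A^2)$. The control covariance $\Gamma$ therefore has smallest eigenvalue at least $1/(12pA^2)$.

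Independence of the replicate errors gives $E z_ly_l^\top=\Gamma$ and $E|z_l|^2|y_l|^2\le C$. For every fixed vector $a$,

$$
E|M_la|^2\le|a|^2-2\gamma a^\top\Gamma a+C\gamma^2|a|^2\le\kappa^2|a|^2,
$$

where $\kappa<1$ once $\gamma$ is small enough. The $M_l$ are independent. Hence $E|\Pi_{l,h}a|^2\le\kappa^{2h}|a|^2$ for $h\le L$.

For $h<L$, the quantities $y_l$, $\Pi_{l,h}$ and $\delta_B^*$ are independent, and $E|\delta_B^*|^2\le C$. Minkowski's inequality gives $Eg_l^2\le C/L^2$. Thus $E|w|^2\le C/n_0$.

Next, $\gamma z_ly_l^\top\Pi_{l,h}=\Pi_{l,h}-\Pi_{l+1,h+1}$. Summing over $l$ and $h$ gives

$$
\sum_lz_lg_l=(I-\bar\Pi)\delta_B^*,\qquad \bar\Pi=L^{-1}\sum_l\Pi_{l,L}.
$$

Let $\xi_l=z_l-x_l$, and let $\delta_B$ be the error-free version of $\delta_B^*$. Since $\Delta=\delta_B-\sum_lx_lg_l$,

$$
\Delta=(\delta_B-\delta_B^*)+\bar\Pi\delta_B^*+\sum_l\xi_lg_l. \tag{11}
$$

The weight $g_l$ does not involve the second measurement of pair $l$. So the first and third terms of (11) have conditional mean zero given $\mathcal O$. The second term has $L^2$ norm at most $C\kappa^L$. Therefore $E|E(\Delta\mid\mathcal O)|\le C\kappa^L$.

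The first term of (11) has second moment at most $C(n_0^{-1}+n_1^{-1})$. The third term equals

$$
\gamma\sum_{h=0}^{L-1}\frac1L\sum_l\xi_ly_l^\top\Pi_{l,h}\delta_B^* .
$$

Fix $h$. The inner summands have $L^2$ norm at most $C\kappa^h$ and have mean zero given $\delta_B^*$. Each involves $h+1$ consecutive pairs, so it is conditionally independent of all but at most $2h$ of the others. Their average therefore has $L^2$ norm at most $C\kappa^h\{(2h+1)/L\}^{1/2}$.

Summing over $h$ gives $C/\sqrt L$. Hence $E|\Delta|^2\le C(n_0^{-1}+n_1^{-1})$, and (1) proves the bound.

In the normal error model, draw independent $\Xi_i\sim N(0,I_p)$. Then $X_i^*+\Xi_i$ and $X_i^*-\Xi_i$ are replicates with independent $N(0,2I_p)$ errors. Apply (7) to them, and average the weights over the $\Xi_i$. By Jensen's inequality, averaging does not increase the risk. Andrews and Armstrong (2017) use the same splitting and averaging device. ∎

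### S8. Proof of Corollary 1

Part (1) follows from Theorems 1(1) and 3(1). Part (2) follows from Theorems 2 and 3(2) on letting $a\downarrow0$.

For part (3), note that $\mathcal P_0\subset\mathcal P$, and that $e^{-cn_0}\le Cv_J$ when $n_0\ge C\log J$. Theorems 1(2), 1(3) and 4 then give the claim in the normal error model.

The replicate model includes errors distributed as $N(0,2I_p)$. In that case the mean of the two replicates follows the normal error model, and their difference is independent noise. The lower bounds therefore carry over, and Theorem 4 supplies the upper bound. ∎
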